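\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rev}{\operatorname{rev}}

\begin{document}

\title{The Complexity of Single-Crossing Implementation:\\ Six Voters versus Polynomially Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-crossing graph of an election joins two candidates when their relative order changes more than once along the given list of voters. Cohen, Elkind and Lakhani showed that every $m$-vertex graph is the multi-crossing graph of an election with $2m+1$ voters, and conjectured that minimizing the number of voters is NP-complete. We prove this conjecture in a strong form: for some constant $\delta>0$, it is NP-hard to distinguish graphs for which six voters suffice from graphs that need more than $m^\delta$ voters. We also show that deciding whether $n$ voters suffice is NP-complete for every fixed $n\ge3$. Both results hold for bipartite graphs. Finally, we show that making an election single-crossing in the given order, by deleting few candidates or by splitting the candidates into $k\ge3$ groups, is NP-complete already for four voters.
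\end{abstract}

\section{Introduction}
A town has to decide whether a vacant lot should become housing (H), a park (P) or a clinic (C). Its young residents have the ranking $\mathrm{H>P>C}$, the middle-aged have $\mathrm{P>H>C}$, and the old have $\mathrm{C>H>P}$. Age accounts for the attitude to the clinic, which overtakes each of its rivals once. It does not account for the choice between housing and the park, where opinion changes and then changes back. An election with no pair of the second kind is called {\em single-crossing}.

Cohen, Elkind and Lakhani~\cite{CEL} record the offending pairs as the edges of a graph on the candidates, and say that the election {\em implements} this graph. They proved that $2m+1$ voters can implement any graph with $m$ vertices, and that no constant number of voters can implement all graphs. They asked whether the graphs implementable by three voters can be recognized efficiently, and conjectured that finding the smallest implementation is NP-complete.

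Behind these questions is a broader one: does a small electorate leave a usable trace in its graph? NP-completeness would not rule this out. Given the graph of a six-voter election, we might still be able to find an implementation with a hundred voters, or with $\log m$ voters. We show that this is impossible unless $\mathrm P=\mathrm{NP}$.

\smallskip
\noindent{\bf Our Contribution\ }\\
Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:six}) is that, {\em for some constant $\delta>0$, it is NP-hard to distinguish graphs that can be implemented by six voters from graphs that cannot be implemented by $m^\delta$ voters}. The reduction is deterministic, produces bipartite graphs, and does not use the PCP theorem. Our $\delta$ is very small. However, since $2m+1$ voters always suffice, a gap between a constant and a polynomial is the largest kind of gap that this problem can have.

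We then settle the remaining values of $n$. The case $n=3$ follows quickly from known results on the dimension of partial orders (Section~\ref{sec:three}), while $n=4$ and $n=5$ need another reduction (Section~\ref{sec:four}). Thus implementability by $n$ voters is NP-complete for every fixed $n\ge3$. In Section~\ref{sec:apps} we return to the two problems that motivated~\cite{CEL}, {\sc Candidate Deletion} and $k$-{\sc Candidate Partition} with $k\ge3$. They were shown there to be easy for three voters and hard for unboundedly many. We show that they are hard for four.

\smallskip
\noindent{\bf Related Work\ }\\
Single-crossing preferences originate in the theory of taxation~\cite{Mirrlees,Roberts}; see~\cite{ELP} for a survey. The distance of an election from this domain has been studied both when the voters may be reordered~\cite{BCW} and when their order is given~\cite{CEL,LPE}. We know of no earlier hardness result for the number of voters needed to implement a graph.

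Two older parameters also count the linear orders needed to represent an object. The first is the dimension of a partial order. Yannakakis~\cite{Yannakakis} proved that deciding whether it is at most $n$ is NP-complete for each $n\ge3$, and Felsner, Musta\c{t}\u{a} and Pergel~\cite{FMP} extended the case $n=3$ to orders of height two. Chalermsook, Laekhanukit and Nanongkai~\cite{CLN} showed that dimension cannot be approximated within $m^{1-\varepsilon}$ unless $\mathrm{NP}=\mathrm{ZPP}$. Their factor is much larger than ours, but their reduction does not bound the dimension of yes-instances by a constant. The second parameter is the number of voters needed to obtain a directed graph as a majority relation~\cite{McGarvey,Bachmeier}. Brandt and Frank~\cite{BF} recently proved the corresponding decision problem NP-complete for each $n\ge3$. Of these results we use only~\cite{FMP}, and only for three voters.

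\section{Preliminaries}
We write $[s]=\{1,\dots,s\}$. A {\em sign} is $+1$ or $-1$, often shortened to $+$ or $-$.

\smallskip
\noindent{\bf Elections\ }
An election consists of a finite set of candidates and a {\em profile} $(v_1,\dots,v_n)$ of linear orders on this set, called {\em votes}. The order of the voters is part of the election. The reverse of a vote $v$ is $\rev v$. For distinct candidates $a,b$ we put $[a,b]_t=+1$ if voter $t$ ranks $a$ above $b$, and $[a,b]_t=-1$ otherwise. The sequence $([a,b]_1,\dots,[a,b]_n)$ is the {\em pattern} of $(a,b)$. An election is {\em single-crossing} if no pattern changes sign more than once.

\smallskip
\noindent{\bf Grids\ }
A {\em grid} is a product of finite sets of integers, and a {\em subgrid} is a product of subsets of these sets. A {\em rectangle} is a $2\times2$ subgrid. An order on a two-dimensional grid is {\em lexicographic} if it sorts by one coordinate, called {\em major}, and breaks ties by the other; each coordinate may be sorted increasingly or decreasingly. We use three classical facts.
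\begin{itemize}
\item[(G1)] A subset of $[L]^2$ that contains no rectangle has at most $2L^{3/2}$ points~\cite{KST}.
\item[(G2)] For every $s$, every linear order on a sufficiently large square grid is lexicographic on some $s\times s$ subgrid~\cite{FG}. By iteration, this holds for any fixed number of orders simultaneously.
\item[(G3)] For every $r$, every $r$-coloring of a sufficiently large cubic grid is constant on some $3\times3\times3$ subgrid~\cite{GRS}.
\end{itemize}

\section{Single-Crossing Implementation}
\begin{definition}[\cite{CEL}]
In the {\em multi-crossing graph} of an election, two candidates are adjacent when their pattern changes sign at least twice. The election {\em implements} this graph. A graph is {\em $n$-implementable} if some election with $n$ voters implements it.
\end{definition}

Repeating the last vote does not change the graph, so an $n$-implementable graph is $(n+1)$-implementable. The graph is also unchanged by {\em rotation}, which replaces $(v_1,\dots,v_n)$ with $(v_2,\dots,v_n,\rev v_1)$. Indeed, rotation takes a pattern with at most one sign change to another such pattern, and $2n$ rotations restore the profile. Note that $n$ rotations reverse every vote.

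\begin{definition}
A {\em witness} consists of voters $t_1<t_2<t_3$ and signs $(e_1,e_2,e_3)=\pm(+,-,+)$. It defines three linear orders: $a>^i b$ if $[a,b]_{t_i}=e_i$. It is a witness {\em for} the pair $(a,b)$ if $a>^i b$ for all $i\in[3]$.
\end{definition}

Candidates $a$ and $b$ are adjacent exactly when $(a,b)$ has a witness. There are fewer than $n^3$ witnesses, however many candidates there are.

\section{$\boldsymbol 3$-Implementability}\label{sec:three}
The {\em dimension} of a partial order is the least number of linear orders whose intersection it is. Its {\em comparability graph} joins the comparable pairs. It is shown in~\cite{CEL} that $3$-implementable graphs are comparability graphs, and the same argument gives a characterization.

\begin{proposition}\label{prop:three}
A graph is $3$-implementable if and only if it is the comparability graph of a partial order of dimension at most $3$. Deciding this is {\rm NP}-complete, even for bipartite graphs.
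\end{proposition}
\begin{proof}
Two candidates are adjacent under $(v_1,v_2,v_3)$ exactly when they are comparable in $v_1\cap\rev v_2\cap v_3$. This proves the first claim.

It is NP-complete to decide whether an order of height two has dimension at most $3$~\cite{FMP}. The comparability graph $G$ of such an order is bipartite. In any order with comparability graph $G$, every element is minimal or maximal, since $G$ has no triangles. Hence any two such orders differ by reversing some connected components. An order has dimension at most $3$ if and only if all its components do, and reversal preserves dimension. So the given order has dimension at most $3$ if and only if $G$ is $3$-implementable.
\end{proof}

\section{$\boldsymbol n$-Implementation for $\boldsymbol{n\ge6}$}\label{sec:six}
\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ for which the following problem is {\rm NP}-hard: given a bipartite graph with $m$ vertices, distinguish the case where it is $6$-implementable from the case where every implementation has more than $m^\delta$ voters.
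\end{theorem}

Any gadget of constant size can be implemented with constantly many voters, so we need constraints that additional voters do not relax. We get them from non-edges: a non-adjacent pair cannot show the signs $+,-,+$ at {\em any} three voters. We first encode a formula as a problem about signs on triples. We then represent each element of this problem by a large grid of candidates. In an implementation with few voters, almost every point of the grid is a corner of a rectangle whose corners all use the same witnesses. The order of the voters in the witnesses of one such point will give a satisfying assignment.

\subsection{A Problem about Signs}\label{sec:signs}
Let $\Phi$ be a formula with $N\ge3$ clauses, where each clause is a set of three variables and each variable occurs in exactly three clauses. Call $\Phi$ {\em satisfiable} if some assignment makes exactly one variable of each clause true. Deciding this is NP-complete: it is the restricted version of {\sc Exact Cover by 3-Sets} from~\cite{Gonzalez}, with variables as sets and clauses as elements.

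We build an auxiliary graph $\Gamma$. Take a triangle for each variable, and a complete graph on $c_0,c_1,c_2,c_3$ for each clause $c$. The triangle $c_1c_2c_3$ is the {\em base} of $c$. The three triangles through $c_0$ are its {\em faces}, and we assign one face to each variable of $c$. Join each face to the triangle of its variable by a perfect matching. This creates a prism with three induced $4$-cycles, called {\em squares}.

Call the vertices $c_1$ {\em upper} and all others {\em lower}. Subdivide every non-base edge that has two lower ends by a new upper vertex. This is the graph $\Gamma$; each of its non-base edges has one upper and one lower end. We keep the names triangle, face and square for the subdivided cycles. We now define three kinds of objects.
\begin{itemize}
\item The {\em tracks} are the vertices of $\Gamma$, together with one new {\em private} track for each non-base edge of $\Gamma$. Private tracks are lower.
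\item The {\em connectors} are triples of tracks. Each base is a connector, and so is each non-base edge together with its private track.
\item The {\em tests} are the vertex sets of the squares and of the subdivided complete graphs of the clauses.
\end{itemize}
Each connector has exactly one upper track, and two connectors share at most one track. Each track is in at least one and at most six connectors, and in at most seven tests. There are $10N$ tests, each with at most eight tracks.

\begin{definition}
A {\em signing} $\mu$ assigns a sign $\mu_K(Y)$ to every connector $K$ and track $Y\in K$. A {\em solution} of a test $S$ is a map $\alpha:S\to\{\pm1\}$ such that, for every connector $K$ with $|K\cap S|\ge2$, the product $\mu_K\alpha$ is not constant on $K\cap S$. The signing is {\em valid} if every test has a solution.
\end{definition}

Solutions of different tests are not required to agree.

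\begin{lemma}\label{lem:signs}
If there is a valid signing, then $\Phi$ is satisfiable. Conversely, if $\Phi$ is satisfiable, then each connector can be ordered as $(Y_1,Y_2,Y_3)$, with $Y_1$ upper and with each base ordered as $(c_1,c_2,c_3)$, so that giving every connector the signs $(+,-,+)$ is valid.
\end{lemma}
\begin{proof}
We view $\Gamma$ as a signed graph in the sense of Harary~\cite{Harary}. Give an edge $YY'$ the sign $-\mu_K(Y)\mu_K(Y')$, where $K$ is the connector containing it. The sign of a cycle is the product of the signs of its edges. Say that $\alpha$ {\em respects} the edge if $\alpha(Y)\alpha(Y')$ equals its sign, that is, if $\mu_K\alpha$ differs at its two ends.

A square is an induced cycle and contains at most two vertices of a base. Hence a solution of its test is a map that respects all its edges, and one exists if and only if the square is positive.

A solution of the test of a clause $c$ must respect the three paths from $c_0$ to the base, and this determines it up to a global sign. For this map $\alpha$, a face is negative exactly when its base edge is not respected. Moreover, $\mu_K\alpha$ is non-constant on the base $K$ exactly when two of the three base edges are respected. So this test has a solution if and only if exactly one face is negative.

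In each prism, the product of the signs of the three squares equals the product of the signs of the face and the variable triangle. Under a valid signing, each face therefore has the sign of its variable triangle. Making a variable true when its triangle is negative satisfies $\Phi$.

Conversely, take a satisfying assignment. We can give each non-base edge either sign: it is positive if its private track comes third, and negative if it comes second. Make exactly the triangles of the true variables negative. Every base is negative, so the signs of the three faces of a clause have product $-1$. Changing one sign on a path from $c_0$ to the base changes the signs of two faces. Thus we can make the face of the true variable the only negative face. Now the signs of the three squares of each prism have product $+1$. Changing one sign on a (subdivided) matching edge changes the signs of two squares, so we can make all squares positive.
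\end{proof}

\subsection{The Construction}
For a test $S$, let $S^+$ be the union of the connectors that meet $S$; then $|S^+|\le8\cdot13=104$. Color the tests greedily with $d=104\cdot7$ colors so that no connector meets two tests of the same color. Let $U_b$ be the union of the tests of color $b$. These tests are disjoint, and
\begin{equation}\label{eq:color}
K\cap U_b=K\cap S\quad\text{whenever a connector $K$ meets a test $S$ of color $b$.}
\end{equation}
Given an integer $n\ge3$, put
\[
M=n^{3(d+6)},\qquad T=nM^3,\qquad L=(30NT^{104})^2,\qquad \Omega=[L]^{2d}.
\]
We write a point $\omega\in\Omega$ as $(p_1,q_1,\dots,p_d,q_d)$ and call $(p_b,q_b)$ its {\em block} $b$. For a track $Y$, let $\omega^Y$ be the word obtained from $\omega$ by exchanging $p_b$ and $q_b$ for every $b$ with $Y\in U_b$.

The graph $G(\Phi,n)$ has a {\em track vertex} $(Y,\omega,w)$ for every track $Y$, every $\omega\in\Omega$ and every $w\in[M]$. Its other vertices, and all its edges, are as follows.
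\begin{itemize}
\item For each connector $K$ and $\omega\in\Omega$, a {\em connector vertex} $(K,\omega)$ is adjacent to all $(Y,\omega,w)$ with $Y\in K$ and $w\in[M]$.
\item For each track $Y$, $b\in[d]$ and $u\in[L]^{2b-1}$, a {\em prefix marker} of level $b$ is adjacent to all $(Y,\omega,w)$ such that $\omega^Y$ begins with $u$.
\item For each track $Y$ and $w\in[M]$, a {\em column marker} is adjacent to all $(Y,\omega,w)$ with $\omega\in\Omega$.
\end{itemize}
This graph is bipartite, with the track vertices on one side. As $d$ is a constant, it can be built in time polynomial in $N$ and $n$.

\subsection{From an Assignment to Six Voters}
\begin{proposition}\label{prop:complete}
If $\Phi$ is satisfiable, then $G(\Phi,n)$ is $6$-implementable.
\end{proposition}
\begin{proof}
Order the connectors as in Lemma~\ref{lem:signs}, and let $\mu$ be the resulting valid signing.

\smallskip
{\em Orders on $\Omega$.}
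For a connector $K$ and $b\in[d]$, let $K_b$ be the larger of $K\cap U_b$ and $K\setminus U_b$. We choose signs $\alpha_b(Y)$ for all tracks so that $\mu_K\alpha_b$ is non-constant on $K_b$ for every $K$. On $U_b$ we use solutions of the tests of color $b$; by~\eqref{eq:color}, this handles every $K$ with $K_b\subseteq U_b$. The remaining bases are pairwise disjoint, so we can choose suitable signs on their sets $K_b$. We give arbitrary signs to the other vertices of $\Gamma$. For each remaining connector, $K_b$ contains its private track, whose sign we can still choose. Any other signs are arbitrary.

For each track $Y$, let $\pi_Y$ sort $\Omega$ lexicographically by the words $\omega^Y$, where both entries of block $b$ are sorted increasingly if $\alpha_b(Y)=+1$ and decreasingly otherwise. We claim that
\begin{equation}\label{eq:sc}
(\pi_{Y_1},\pi_{Y_2},\pi_{Y_3})\text{ is single-crossing for each connector }K=(Y_1,Y_2,Y_3).
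\end{equation}
Indeed, take two points, and let $b$ be the first block in which they differ. Their comparison in $\pi_Y$ is $\alpha_b(Y)$ times a sign that depends on $Y$ only through whether $Y\in U_b$. The latter sign is constant on $K_b$. So the three comparisons, multiplied by $\mu_K=(+,-,+)$, are not all equal. This proves~\eqref{eq:sc}.

\smallskip
{\em Heights.}
We give the tracks distinct real heights $h(Y)$ so that $h(Y_1),h(Y_2),h(Y_3)$ is a decreasing arithmetic progression for each connector. For the vertices of $\Gamma$ other than the vertices $c_2$, choose heights that are linearly independent over $\mathbb Q$, in $[10,11]$ for upper vertices and in $[0,1]$ for lower ones. The progressions then determine $h(c_2)\in[5,6]$ and the heights of the private tracks, and they all decrease. Every height is a rational combination of the chosen ones. For $c_2$ this combination involves $c_1$ and $c_3$. For a private track it involves the ends of its edge, with an end $c_2$ replaced by $c_1$ and $c_3$. Different tracks thus involve different sets of vertices, and have different heights.

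\smallskip
{\em Lines.}
Divide the candidates into {\em classes}: the vertices of one track, the vertices of one connector, or the markers of one track and one level. Column markers count as level $0$. The six voters form three {\em phases}, where phase $j$ consists of voters $2j-1$ and $2j$. Each marker class has a {\em home} phase. It is $2$ for prefix markers, $3$ for the column markers of an upper track, and $1$ for those of a lower track.

Choose $\varepsilon>0$ such that any two heights differ by more than $2\cdot3^d\varepsilon$. We give each class a line, that is, an affine function $\ell$ of $j$:
\begin{itemize}
\item for a track $Y$, $\ell(j)=h(Y)$;
\item for a connector $(Y_1,Y_2,Y_3)$, $\ell(j)=h(Y_j)$;
\item for the markers of $Y$ of level $b$ with home phase $j_0$, $\ell(j)=h(Y)-3^b\varepsilon(j-j_0)$.
\end{itemize}
In phase $j$, both voters rank classes with larger $\ell(j)$ entirely above classes with smaller $\ell(j)$. Ties occur only within the {\em group} of a track $Y$. This group consists of $Y$, the connectors whose $j$-th track is $Y$, and the marker classes of $Y$ with home phase $j$.

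The lines in a group have distinct slopes. The track has slope $0$ and the other slopes are negative. Markers of higher level are steeper, and connectors are steeper than markers. A group that contains column markers contains only them and their track, because an upper track is always first in a connector and a lower track never is.

\smallskip
{\em The votes within a group.}
Sort the track vertices $(Y,\omega,w)$ by $\pi_Y$, breaking ties by $w$. If the group contains the column markers, sort them by $w$ instead, breaking ties by $\pi_Y$. For every other candidate $x$ of the group, its neighbors in the track $Y$ now form an interval $I(x)$. If $I(x)$ and $I(x')$ intersect and $x\ne x'$, then $x$ and $x'$ are in different classes, and the interval of the steeper one is contained in the other interval.

Voter $2j-1$ inserts each $x$ into the gap just below $I(x)$, and voter $2j$ inserts it into the gap just above $I(x)$. Within one gap, steeper candidates go closer to their intervals. Both voters order each class in the same way. Outside its home phase, a marker class keeps the order that it has there. This defines the profile.

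\smallskip
{\em Verification.}
There are no edges within a class. A marker class has a constant order, a track changes its order only once, and connectors are covered by~\eqref{eq:sc}. There are no edges between two classes that never share a group, since two lines cross at most once.

Now take candidates $x,x'$ from two classes that share a group in phase $j$, with $x$ the steeper one. Their pattern is $+$ before phase $j$ and $-$ after it. At least one voter is outside the phase, so they are adjacent if and only if the two signs in phase $j$ are $(-,+)$. If $x'$ is a track vertex, these signs are $(-,+)$ when $x'\in I(x)$, and are equal otherwise. If $x'$ is not a track vertex, they are equal when $I(x)$ and $I(x')$ are disjoint, and are $(+,-)$ when $I(x)\subseteq I(x')$. Hence the profile implements $G(\Phi,n)$.
\end{proof}

\subsection{From an Implementation to an Assignment}
An arbitrary implementation need not resemble the one above. The next lemma shows that, nevertheless, the neighbors of a track copy an order from it at a predictable voter. Part (b) is a relative of the disjoint paths lemma for three-dimensional orders~\cite[Lemma~1]{FMP}.

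\begin{lemma}\label{lem:copy}
In an election, let $y,y',\bar y,\bar y'$ be four pairwise non-adjacent candidates, and let $\tau$ be a voter who ranks both $y,\bar y$ above both $y',\bar y'$. Put $R=\{y,y'\}$ and $\bar R=\{\bar y,\bar y'\}$. Let $\eta(t)=+1$ for $t\ge\tau$ and $\eta(t)=-1$ for $t<\tau$. Say that voter $t$ {\em separates with sign $s$} if $[a,\bar a]_t=s$ for all $a\in R$ and $\bar a\in\bar R$.
\begin{itemize}
\item[(a)] The product $s\,\eta(t)$ has the same value $\sigma$ for all separating voters.
\item[(b)] Let $x,\bar x$ be two further candidates, such that $x$ has no neighbor in $\bar R$ and $\bar x$ has none in $R$. Suppose that $(x,y)$, $(x,y')$, $(\bar x,\bar y)$ and $(\bar x,\bar y')$ have a common witness. Then a separating voter exists, and $[x,\bar x]_{t^*}=\eta(t^*)\,\sigma$ for a voter $t^*$ determined by $\tau$ and the witness alone.
\end{itemize}
\end{lemma}
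\begin{proof}
(a) The pairs $(y,\bar y')$ and $(y',\bar y)$ have opposite signs at $\tau$, so $\tau$ does not separate. Let $t<t'$ separate with signs $s,s'$. If $t<\tau<t'$ and $s=s'$, then one of these two pairs has alternating signs at the three voters. The same holds if $\tau$ is outside $[t,t']$ and $s\ne s'$. Neither pair is adjacent, so $s\,\eta(t)=s'\eta(t')$.

(b) Let the witness have voters $t_i$, signs $e_i$ and orders $>^i$. Put
\[
f_i=e_i\,\eta(t_i),\qquad g_i=e_i\,[x,\bar x]_{t_i}.
\]
The $f_i$ are not all equal, because the $e_i$ alternate and $\eta$ changes at most once. Let $j$ be the index at which $f$ differs from its other two values, and put $t^*=t_j$.

The $g_i$ are not all equal either. If they were all $+1$, then $x>^i\bar x>^i\bar y$ for every $i$, and $x$ would be adjacent to $\bar y$; the other case is symmetric. Let $i$ be the index at which $g$ differs from its other two values.

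Suppose that $g_i=+1$. For both $l\ne i$ we have $\bar x>^l x>^l y,y'$. As $\bar x$ has no neighbor in $R$, it follows that $y,y'>^i\bar x>^i\bar y,\bar y'$. So $t_i$ separates with sign $e_ig_i$. By symmetry, this also holds if $g_i=-1$. Therefore $\sigma=f_ig_i$. If $j\ne i$, then $f_j=-f_i$ and $g_j=-g_i$. So in all cases $\sigma=f_jg_j=\eta(t^*)[x,\bar x]_{t^*}$.
\end{proof}

The sign $\sigma$ does not depend on $x$ and $\bar x$, so different neighbors of a track copy the same order.

\begin{proposition}\label{prop:sound}
If $G(\Phi,n)$ is $n$-implementable, then $\Phi$ is satisfiable.
\end{proposition}
\begin{proof}
Fix an implementation with $n$ voters. For every edge $xy$, where $y$ is the track vertex, fix a witness for $(x,y)$. We construct a valid signing, which suffices by Lemma~\ref{lem:signs}.

\smallskip
{\em Types.}
Fix a track $Y$ and a point $\omega$. The {\em probes} of $(Y,\omega)$ are the vertices $(K,\omega)$ with $Y\in K$, and the $d$ prefix markers adjacent to the vertices $(Y,\omega,w)$. We index a probe by its connector or its level. There are at most $d+6$ probes.

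For each $w\in[M]$, list the witnesses of the edges between the probes and $(Y,\omega,w)$. There are fewer than $M$ possible lists, so two values $w\ne w'$ have the same list. The column marker of $Y$ for $\min\{w,w'\}$ is adjacent to exactly one of $(Y,\omega,w)$ and $(Y,\omega,w')$. Hence some voter $\tau$ ranks it between them. Name the two values so that $\tau$ ranks $(Y,\omega,w)$ higher. Fix these choices. The {\em $Y$-type} of $\omega$ consists of $w$, $w'$, $\tau$ and the common list. There are at most $T$ possible $Y$-types.

Let $\omega\ne\bar\omega$ have the same $Y$-type. Lemma~\ref{lem:copy} applies to
\[
y=(Y,\omega,w),\quad y'=(Y,\omega,w'),\quad \bar y=(Y,\bar\omega,w),\quad \bar y'=(Y,\bar\omega,w'),
\]
because $\tau$ ranks one column marker below $y,\bar y$ and above $y',\bar y'$. Part (b) applies to any probes $x$ of $(Y,\omega)$ and $\bar x$ of $(Y,\bar\omega)$ that have the same index and are distinct. Connector vertices provide such probes, so we obtain a sign $\sigma_Y(\omega,\bar\omega)$. For all such probes,
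\begin{equation}\label{eq:copy}
[x,\bar x]_t=\eta\cdot\sigma_Y(\omega,\bar\omega),
\end{equation}
where the voter $t$ and the sign $\eta$ depend only on the $Y$-type and the index of the probes.

\smallskip
{\em A good point.}
Let $S$ be a test of color $b$. A {\em plane} is a copy of $[L]^2$ in $\Omega$ obtained by fixing all blocks except block $b$. Call two points {\em equivalent} if they have the same $Y$-type for every $Y\in S^+$. A point is {\em good for $S$} if it is a corner of a rectangle in its plane whose four corners are equivalent.

Within one plane and one equivalence class, the points that are not good contain no rectangle. There are at most $T^{104}$ equivalence classes. By (G1), the fraction of points that are not good for $S$ is at most $2T^{104}/\sqrt L=1/(15N)$. There are $10N$ tests, so some point $\omega^*$ is good for all of them.

\smallskip
{\em The signing.}
Let $K$ be a connector. For each $Y\in K$, the $Y$-type of $\omega^*$ and the index $K$ determine a voter and a sign, as in~\eqref{eq:copy}. Number the tracks $Y_1,Y_2,Y_3$ so that these voters satisfy $t_1\le t_2\le t_3$, and let $\eta_1,\eta_2,\eta_3$ be the signs. Define
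\[
(\mu_K(Y_1),\mu_K(Y_2),\mu_K(Y_3))=(\eta_1,-\eta_2,\eta_3).
\]
Suppose that $\omega\ne\bar\omega$ both have the same $Y$-type as $\omega^*$ for all $Y\in K$. Then
\begin{equation}\label{eq:nae}
\mu_K(Y)\,\sigma_Y(\omega,\bar\omega)\text{ is not constant over }Y\in K.
\end{equation}
Otherwise, by~\eqref{eq:copy}, the pair $(K,\omega),(K,\bar\omega)$ would have alternating signs at $t_1,t_2,t_3$. These voters would then be distinct, and the pair would be adjacent, which it is not.

\smallskip
{\em Validity.}
Let $S$ be a test of color $b$. Take a rectangle showing that $\omega^*$ is good for $S$. Name its corners $\omega_{00},\omega_{01},\omega_{10},\omega_{11}$, where the first subscript selects $p_b$ and the second selects $q_b$. For $Y\in S^+$, consider the two diagonals:
\[
\alpha(Y)=\sigma_Y(\omega_{00},\omega_{11}),\qquad \beta(Y)=\sigma_Y(\omega_{01},\omega_{10}).
\]
The four corners have exactly two prefix markers of level $b$ in the track $Y$. If $Y\notin U_b$, the marker is determined by the first subscript, so the two diagonals give the same ordered pair of markers. By~\eqref{eq:copy}, $\beta(Y)=\alpha(Y)$. If $Y\in U_b$, the marker is determined by the second subscript, so the diagonals give this pair in opposite orders. Then $\beta(Y)=-\alpha(Y)$.

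We claim that $\alpha$, restricted to $S$, is a solution. Let $K$ be a connector with $|K\cap S|\ge2$. Since $K\subseteq S^+$, by~\eqref{eq:nae} neither $\mu_K\alpha$ nor $\mu_K\beta$ is constant on $K$. If $K\subseteq S$, we are done. Otherwise, by~\eqref{eq:color}, $\beta=-\alpha$ on the two tracks of $K\cap S$, and $\beta=\alpha$ on the third track. If $\mu_K\alpha$ were constant on $K\cap S$, then one of $\mu_K\alpha$ and $\mu_K\beta$ would be constant on $K$, a contradiction. Thus $\mu$ is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Map $\Phi$ to $G(\Phi,N)$. This takes polynomial time, and the graph has $m\le N^D$ vertices for an absolute constant $D$. Put $\delta=1/D$. If $\Phi$ is satisfiable, six voters suffice by Proposition~\ref{prop:complete}. If not, then by Proposition~\ref{prop:sound} every implementation has more than $N\ge m^\delta$ voters.
\end{proof}

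A proposed implementation can be checked in polynomial time, so we also obtain the following.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every $6$-implementable graph with $m$ vertices, an implementation with at most $\max\{6,m^\delta\}$ voters.
\end{corollary}

\section{$\boldsymbol n$-Implementation for $\boldsymbol{n=4,5}$}\label{sec:four}
With four or five voters we can use the scarcity of voters directly. We again use tracks, connectors and markers, in a simpler form.

\begin{theorem}\label{thm:all}
For every fixed $n\ge3$, deciding whether a graph is $n$-implementable is {\rm NP}-complete, even for bipartite graphs. The same holds when $n$ is part of the input.
\end{theorem}
\begin{proof}
The problem is in NP because $2m+1$ voters always suffice~\cite{CEL}. Proposition~\ref{prop:three} covers $n=3$, and Propositions~\ref{prop:complete} and~\ref{prop:sound} cover $n\ge6$. So let $n\in\{4,5\}$. It is NP-hard to distinguish $3$-colorable graphs from graphs that are not $5$-colorable~\cite{BBKO}. Given a graph $H$, we build a bipartite graph $G$ that is $n$-implementable if $H$ is $3$-colorable, and only if $H$ is $n$-colorable.

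In this proof, $L$ is a large constant. A {\em row} is a pair $(u,z)$, where $u$ is a vertex of $H$ and $z\in[L]$. This row has vertices $(u,z,w)$, $w\in[L]$, and the vertices of all rows of $u$ form the {\em track} of $u$. For each edge $uu'$ and all $z,z'\in[L]$, a {\em connector} is adjacent to all vertices of the rows $(u,z)$ and $(u',z')$. For each $u$ and $w$, a {\em marker} $(u,w)$ is adjacent to the vertices $(u,z,w')$ with $w'\le w$ if $n=4$, and with $w'=w$ if $n=5$.

\smallskip
{\em Suppose that $H$ is $3$-colorable.}
We first ignore the markers and treat each row as a single candidate. Let $A,B,C$ be the sets of rows of the three colors, each ordered so that the rows of one vertex are consecutive. Let $P$, $Q$ and $R$ be the connectors between $A$ and $B$, between $A$ and $C$, and between $B$ and $C$, each with a fixed order for breaking ties. The expression $\langle PQA\rangle$ means: for each row $a\in A$ in turn, list its connectors in $P$, then its connectors in $Q$, then $a$. Other brackets are read in the same way. The votes are as follows.
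\[
\begin{array}{c|l|l}
 & n=4 & n=5\\ \hline
v_1 & \langle APQ\rangle,\ B,\ \rev\langle CR\rangle & \langle APQ\rangle,\ C,\ B,\ R\\
v_2 & \langle PQA\rangle,\ C,\ \langle RB\rangle & \langle PQA\rangle,\ C,\ \langle RB\rangle\\
v_3 & A,\ \langle CQ\rangle,\ \langle BPR\rangle & A,\ \langle CQ\rangle,\ \langle BPR\rangle\\
v_4 & A,\ \langle QRC\rangle,\ \langle PB\rangle & A,\ \langle QRC\rangle,\ \langle PB\rangle\\
v_5 & & A,\ \langle CR\rangle,\ Q,\ B,\ P
\end{array}
\]
A set of connectors outside brackets is ordered as in the neighboring vote. Each of the six sets changes its internal order at most once, except for $R$ when $n=4$, whose patterns have the form $(-s,s',s',s)$. So there are no edges within a set. The non-constant patterns between sets are listed below. Here $s$ is a sign, $\bar s=-s$, and `own' refers to a connector and one of its two rows.
\[
\begin{array}{c|cc|cc}
 & n=4 & \text{own} & n=5 & \text{own}\\ \hline
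(P,A),(Q,A) & ss{-}{-} & {-}{+}{-}{-} & ss{-}{-}{-} & {-}{+}{-}{-}{-}\\
(P,B),(Q,C) & {+}{+}ss & {+}{+}{-}{+} & {+}{+}ss{-} & {+}{+}{-}{+}{-}\\
(R,B) & {-}ss{+} & {-}{+}{-}{+} & {-}ss{+}{+} & {-}{+}{-}{+}{+}\\
(R,C) & \bar s{-}{-}s & {+}{-}{-}{+} & {-}{-}{-}ss & {-}{-}{-}{+}{-}\\
(P,Q) & ss{-}{-} & & ss{-}{-}{-} & \\
(P,R) & {+}{+}s{-} & & {+}{+}s{-}{-} & \\
(Q,R) & {+}{+}{+}s & & {+}{+}{+}s{-} & \\
(P,C) & {+}{+}{-}{-} & & {+}{+}{-}{-}{-} & \\
(B,C) & {+}{-}{-}{-} & & \text{constant} &
\end{array}
\]
For either value of $s$, exactly the `own' patterns give edges, as required.

We now expand the rows and add the markers, for one vertex $u$ at a time. Rotate the profile zero, one or two times, according to whether the rows of $u$ are in $A$, $B$ or $C$. In each vote, replace each row of $u$ by its vertices in order of $w$. Let $J_t$ be the interval of vote $t$ formed by the track of $u$ and the connectors listed with its rows. Votes $1,2,3$ agree on the track. Each connector of $u$ lies either in $J_1$ and $J_2$ or in $J_2$ and $J_3$. For $t\ge4$, the interval $J_t$ is just the track. If $n=4$, all connectors in $J_1$ lie on the same side of the track in votes $3$ and $4$; reversing all votes if necessary, we may assume that they lie below it.

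In the votes $t\ge4$, sort the track by increasing $w$, breaking ties by $z$. Call the vertices with the same $w$ a {\em column}. Insert the markers of $u$, always in order of $w$, as follows.
\begin{itemize}
\item If $n=4$, put them just below $J_1$, just above $J_2$ and just above $J_3$. In vote $4$, put marker $(u,w)$ just below column $w$. Its pattern with a vertex of the track is $(-,+,+,s)$, which gives an edge exactly for the columns $w'\le w$.
\item If $n=5$, put them just above $J_1$, $J_2$ and $J_3$. Put marker $(u,w)$ just below column $w$ in vote $4$ and just above it in vote $5$. This gives an edge exactly for column $w$.
\end{itemize}
There are no edges within the track, whose order changes only once. Against a candidate outside all $J_t$, a marker has the same pattern as the vertices of the track, so there is no edge. Against a connector of $u$, it behaves like a row that is not the connector's own, except that for $n=4$ and a connector in $J_1$ its pattern is $(-,+,+,+)$. Neither case gives an edge. Undo the rotations and the reversal, and proceed to the next vertex; its intervals $J_t$ have not been disturbed. The final profile implements $G$.

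\smallskip
{\em Suppose that $G$ is $n$-implementable.}
By (G2), each track has a large square subgrid $Z_u\times W_u$ on which every vote is lexicographic. Let $I_u$ be the set of voters for whom $z$ is major there.

First, $|I_u|\le3$. Suppose not, and take $w_1<w_2<w_3$ in $W_u$ and any $z\in Z_u$. The marker $(u,w_2)$ is adjacent to $(u,z,w_2)$ but not to $(u,z,w_3)$, so some voter ranks it between them. If $n=5$, some other voter likewise ranks it between $(u,z,w_1)$ and $(u,z,w_2)$. Since at most $n-4$ voters are outside $I_u$, a voter in $I_u$ places the marker inside row $z$ of the subgrid. Each voter in $I_u$ can do this for only one $z$, a contradiction when $|Z_u|\ge6$.

Second, take a rectangle in $Z_u\times W_u$, and direct both diagonals from one of its rows to the other. The product of their patterns is positive exactly on $I_u$, and changes sign at most twice. Hence $I_u$ is an interval modulo $n$, and $I_u\subseteq\{j,j+1,j+2\}$ modulo $n$ for some $j\in[n]$. Give $u$ the color $j$. To see that this coloring is proper, we show that $|I_u\cup I_{u'}|\ge4$ for each edge $uu'$.

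Denote the connectors of this edge by $x(z,z')$. By (G2), all votes order them lexicographically on a large subgrid $Z\times Z'$ of $Z_u\times Z_{u'}$. We find two voters in $I_u$ for whom $z$ is major on $Z\times Z'$. By symmetry there are two voters in $I_{u'}$ for whom $z'$ is major, which gives four distinct voters.

By (G3), pass to a $3\times3\times3$ subgrid of $Z\times Z'\times W_u$ on which all pairs $(x(z,z'),(u,z,w))$ have a common witness. Let $z'$ and $w$ be the middle values of their coordinates, and take $z\ne\bar z$. Put $x=x(z,z')$, $\bar x=x(\bar z,z')$ and $y=(u,z,w)$. Since $\bar x$ and $y$ are not adjacent, $x>^i y>^i\bar x$ for some $i$. If $t_i\notin I_u$, then $\bar x>^i(u,\bar z,w^*)>^i y$ for one of the extreme values $w^*$. If $z'$ is major for $t_i$, then $\bar x>^i x(z,z^*)>^i y$ for one of the extreme values $z^*$. Both contradict $y>^i\bar x$, so $t_i$ is a voter of the required kind. Exchanging $z$ and $\bar z$ gives such a voter $t_l$ with $\bar x>^l x$, and hence $l\ne i$.
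\end{proof}

\section{Applications}\label{sec:apps}
{\sc Candidate Deletion} asks whether an election can be made single-crossing by removing at most a given number of candidates. The problem $k$-{\sc Candidate Partition} asks whether its candidates can be split into $k$ sets, on each of which it is single-crossing. As observed in~\cite{CEL}, these are {\sc Vertex Cover} and $k$-{\sc Coloring} in the multi-crossing graph, and both are in P for three voters. Two phases of two voters each are enough to make them hard.

\begin{theorem}
For every fixed number $n\ge4$ of voters, {\sc Candidate Deletion} is {\rm NP}-complete, and so is $k$-{\sc Candidate Partition} for every $k\ge3$.
\end{theorem}
\begin{proof}
Both problems are in NP, and it suffices to treat $n=4$. Given a graph $H$ with ordered vertices and an integer $r\ge1$, define $H_r$ as follows. Each vertex $u$ of $H$ has a clique of $r$ {\em hubs}, and a {\em port} $(u,e)$ for each edge $e$ at $u$. The ports of $u$ are adjacent to the hubs of $u$, and the two ports of each edge are adjacent.

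Let $v_4$ list all hubs, and then the ports edge by edge, with the port of the earlier vertex first. Obtain $v_3$ from $v_4$ by swapping the two ports of every edge. Votes $v_1$ and $v_2$ list the candidates vertex by vertex. Within a vertex, $v_1$ agrees with $v_4$, while $v_2$ lists the ports as in $v_4$ and then the hubs in reverse order.

Two candidates of the same vertex have the pattern $\pm(+,-,+,+)$ if at least one is a hub, and a constant pattern otherwise. The two ports of an edge have the pattern $\pm(+,+,-,+)$. All other patterns have the form $(s,s,s',s')$. So this profile implements $H_r$.

In a $k$-coloring of $H_{k-1}$, all ports of a vertex get the one color that its hubs do not use. Hence $H_{k-1}$ is $k$-colorable if and only if $H$ is. The graph $H_1$ is $H$ with each edge subdivided twice, and this increases the size of a minimum vertex cover by exactly the number of edges~\cite{Poljak}. The theorem follows from the NP-hardness of $k$-{\sc Coloring} and {\sc Vertex Cover}~\cite{GJ}.
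\end{proof}

\section{Conclusions}
We have shown that $n$-implementability is NP-complete for every $n\ge3$. Moreover, unless $\mathrm P=\mathrm{NP}$, a promise that six voters suffice does not allow us to find an implementation with $m^{o(1)}$ voters in polynomial time.

Two questions remain. First, our gap uses six voters, two for each track of a connector, and we do not know whether it persists for three, four or five. Second, our exponent $\delta$ is tiny, and we have not tried to optimize it. It would be interesting to know whether the smallest number of voters can be approximated within $m^{1-\varepsilon}$ for some $\varepsilon>0$.

\end{document}
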